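# A Polynomial Lyapunov Proof of High-Gain Consensus for Identical Linear Agents Switching among Finitely Many Connected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ong and Canyakmaz study identical, stabilizable linear agents whose network switches among finitely many graphs. With a coupling gain that is diagonal in modal coordinates, they obtain an exact threshold for exponential consensus on connected undirected graphs. On strongly connected directed graphs, with a dwell time, they obtain exponential consensus when the gain on the unstable modes is large. This note derives both results from one polynomial, the sum of the $p$-th powers of the pairwise differences between agents. The undirected case is the classical computation with $p=2$. The directed case takes $p$ even and large, so that one term of the derivative outweighs all the positive terms. The proof is self-contained, allows Jordan blocks, and needs neither a dwell time nor strong connectivity, provided each graph has a spanning tree. Its gain bound for directed graphs is explicit but very conservative.

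**Keywords:** Consensus, multi-agent system, switching network, common Lyapunov function.

## 1 Introduction

Consensus in a multi-agent system (MAS) with a switching network was first understood for scalar agents (Olfati-Saber and Murray, 2004; Moreau, 2004; Ren and Beard, 2005). Scardovi and Sepulchre (2009) reduced linear agents without exponentially unstable modes to that case by means of a dynamic compensator. Ong and Canyakmaz (2022) admit unstable modes by placing a gain matrix in the compensator. Their main results concern switching among undirected graphs (their Theorem 2) and among directed graphs (their Theorem 3).

The difficulty lies in the directed case. The sum of squared differences between scalar agents can increase, while their spread, the maximum minus the minimum, need not have a negative derivative. The usual remedy is to follow the solution over an interval of time. This has been done with products of stochastic matrices (Ren and Beard, 2005; Ong and Canyakmaz, 2022), trapping estimates (Moreau, 2004) and compactness (Bonnet-Weill and Sigalotti, 2024). Other proofs use weighted sums of the sorted states (Hendrickx and Tsitsiklis, 2013) or, in discrete time, a quadratic function with time-varying weights (Nedić and Liu, 2014).

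This note replaces those constructions by one inequality about a single vector and a single graph. For large even $p$, the polynomial
$$V_p(y)=\sum_{i<j}(y_i-y_j)^p$$
has a negative derivative away from consensus, for every graph in a given finite family of graphs with spanning trees. The proof uses convexity and one path in the graph. Since the inequality holds at each instant, the switching times play no role.

Several ingredients are borrowed. The case $p=2$ is the argument of Olfati-Saber and Murray (2004). The change of variables that removes the agent dynamics is that of Scardovi and Sepulchre (2009), and Koo et al. (2026) use a mode-by-mode version of it for observers. Sums of high even powers are known as Lyapunov functions in converse theorems (Molchanov and Pyatnitskiy, 1989; Blanchini and Miani, 1999), where stability is the hypothesis. Estimating a decrease along a path to a root is also familiar; see Nedić and Liu (2014). The contribution is the inequality for $V_p$ in Lemma 1(ii), which I have not found in the literature, and the short proof that it yields.

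Section 2 fixes the network model. Section 3 proves the inequality, and Section 4 carries it over to linear agents. Sections 5–7 deduce the three theorems of Ong and Canyakmaz, with their numbering. An example and conclusions follow in Sections 8 and 9.

Throughout, $1_m$ is the vector of $m$ ones, a prime denotes transposition, $\|\cdot\|$ is the Euclidean norm and $\otimes$ is the Kronecker product. The spread of $y\in\mathbb R^m$ is $\Delta(y)=\max_i y_i-\min_i y_i$. A matrix is Hurwitz if all its eigenvalues have negative real part.

## 2 Preliminaries

A graph on $m\ge2$ agents is given by weights $\alpha_{ik}\ge0$ with $\alpha_{ii}=0$. The pair $(i,k)$ is an edge if $\alpha_{ik}>0$, meaning that $i$ receives information from $k$. The Laplacian $\mathcal L$ is defined by $(\mathcal Ly)_i=\sum_k\alpha_{ik}(y_i-y_k)$.

**Definition 1.** A graph is *connected* if it has a node, called a root, to which every node is joined by a path of edges $(i_0,i_1),\dots,(i_{\ell-1},i_\ell)$ ending at the root.

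This is the spanning tree condition. Strongly connected graphs satisfy it, and for undirected graphs ($\alpha_{ik}=\alpha_{ki}$) it is ordinary connectivity. The assumption on the network is the following.

**(A1)** $\Omega$ is a finite set of Laplacians of connected graphs, and $t\mapsto\mathcal L(t)\in\Omega$ is piecewise constant.

Let $\bar\alpha$ be the smallest positive weight occurring in $\Omega$, and let $b$ be the largest total weight $\sum_{i,k}\alpha_{ik}$. If all the graphs are undirected, let $\lambda_\Omega$ be the minimum over $\Omega$ of the second smallest eigenvalue of $\mathcal L$. It is positive because $y'\mathcal Ly=\frac12\sum_{i,k}\alpha_{ik}(y_i-y_k)^2$ vanishes only on multiples of $1_m$.

**Definition 2.** For agents with states $x_i$, put $\delta(t)=\max_{i,j}\|x_i(t)-x_j(t)\|$. The MAS *reaches consensus* if $\delta(t)\to0$ for every initial state. It does so *exponentially under arbitrary switching* if there are $C,\epsilon>0$ such that $\delta(t)\le Ce^{-\epsilon t}\delta(0)$ for every initial state and every signal allowed by (A1).

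## 3 A Special Class of Agents

Consider first the real scalar agents
$$\dot y_i=\gamma\sum_k\alpha_{ik}(t)(y_k-y_i),\qquad \gamma>0. \tag{1}$$
For even $p\ge2$,
$$\Delta(y)^p\le V_p(y)\le m^2\Delta(y)^p. \tag{2}$$
Along (1) we have $\dot V_p=\gamma D_p(y)$, where
$$D_p(y)=\sum_{i,j,k}\alpha_{ik}\;p\,(y_i-y_j)^{p-1}(y_k-y_i). \tag{3}$$
Call $\kappa>0$ a *rate* of $\Omega$ if, for some even $p\ge2$,
$$D_p(y)\le-p\kappa V_p(y)\qquad\text{for all }y\in\mathbb R^m\text{ and }\mathcal L\in\Omega. \tag{4}$$

**Lemma 1.** *Suppose (A1) holds.*

*(i) If all the graphs are undirected, (4) holds with $p=2$ and $\kappa=\lambda_\Omega$.*

*(ii) In general, (4) holds with $\kappa=1/(pm^2)$ for every sufficiently large even $p$. It is enough that $p>2c_{m-1}$, where*
$$c_0=0,\qquad c_{s+1}=c_s+M4^{c_s},\qquad M=(mb+1)/\bar\alpha .$$

**Proof:** (i) Both sides of (4) depend only on differences, so assume $1_m'y=0$. Then $V_2=m\|y\|^2$ and $D_2=-2m\,y'\mathcal Ly\le-2\lambda_\Omega V_2$.

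(ii) By (2), it suffices to show that $D_p(y)\le-\Delta(y)^p$ for nonconstant $y$. This inequality is unaffected by translating $y$ or multiplying it by a nonzero real number. So assume $\min_i y_i=0$ and $\max_i y_i=1$. Replacing $y$ by $1_m-y$ if necessary, assume also that a root has value at most $1/2$.

*No term of (3) exceeds its weight $\alpha_{ik}$.* Indeed, the convex function $u\mapsto u^p$ lies above its tangents, so
$$p(y_i-y_j)^{p-1}(y_k-y_i)\le(y_k-y_j)^p-(y_i-y_j)^p\le1 .$$
The positive terms of (3) therefore add up to at most $mb$.

*One term is at most $-(mb+1)$.* Take a path $i_0,\dots,i_\ell$, with $\ell\le m-1$, from a node of value $1$ to that root. The inequality $y_{i_s}\ge1-c_s/p$ holds for $s=0$. It fails for $s=\ell$, since $c_\ell/p<1/2$. Hence some edge $(i,k)=(i_s,i_{s+1})$ has
$$y_i\ge1-c_s/p,\qquad y_k<1-c_{s+1}/p .$$
Since $1-u\ge4^{-u}$ on $[0,1/2]$, it follows that
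$$y_i^{p-1}\ge(1-c_s/p)^p\ge4^{-c_s},\qquad p(y_i-y_k)>c_{s+1}-c_s=M4^{c_s}.$$
Choose $j$ with $y_j=0$. The term $(i,j,k)$ of (3) is then at most $-\bar\alpha M=-(mb+1)$.

The two bounds give $D_p(y)\le-1$. $\square$

## 4 The Controller and the Closed Loop

Let the agents be $\dot w_i=Aw_i+Bu_i$ with $w_i\in\mathbb R^n$.

**(A2)** The states are measured, and $(A,B)$ is stabilizable.

Choose $K$ with $A+BK$ Hurwitz. The controller of Ong and Canyakmaz is
$$u_i=K\eta_i,\qquad \dot\eta_i=(A+BK)\eta_i+\Phi\sum_k\alpha_{ik}(t)(z_i-z_k),\qquad z_i=w_i-\eta_i. \tag{5}$$
Subtraction gives $\dot z_i=Az_i+\Phi\sum_k\alpha_{ik}(t)(z_k-z_i)$.

Let $S=Q^{-1}AQ$ be a Jordan form of $A$, with diagonal entries $\lambda_A^1,\dots,\lambda_A^n$ in order of decreasing real part. Let $r$ be the number of these entries with positive real part. With $\Phi=Q\Gamma Q^{-1}$ and $z_i=Qx_i$, the MAS becomes
$$\dot x_i=Sx_i+\Gamma\sum_k\alpha_{ik}(t)(x_k-x_i),\qquad x_i\in\mathbb C^n. \tag{6}$$

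**(A3)** $\Gamma=\operatorname{diag}\{\gamma^1,\dots,\gamma^n\}$ has positive diagonal entries, equal within each Jordan block of $S$.

Thus $S\Gamma=\Gamma S$. The condition on blocks is empty when $A$ is diagonalizable. The two switching theorems use the gains
$$\gamma^1=\dots=\gamma^r>0,\qquad\gamma^{r+1}=\dots=\gamma^n=1, \tag{7}$$
which always satisfy (A3). For these gains $\Phi$ is real, because the spectral projection of $A$ for the open right half-plane is real. Taking real and imaginary parts of $z_i$ then shows that real and complex initial states give the same notion of consensus.

It is enough to study (6). If its differences decay exponentially, then (5) is a Hurwitz system with an exponentially decaying input. Hence $\eta_i$ and $w_i-w_j=(z_i-z_j)+(\eta_i-\eta_j)$ decay exponentially as well.

**Lemma 2.** *Suppose (A1) and (A3) hold and $\kappa$ is a rate of $\Omega$. If $\kappa\gamma^q>\operatorname{Re}\lambda_A^q$ for all $q$, then (6) reaches consensus exponentially under arbitrary switching. For the gains (7), it is enough that $\kappa\gamma^1>\operatorname{Re}\lambda_A^1$.*

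**Proof:** Along (1), the function $e^{p\kappa\gamma t}V_p(y(t))$ is nonincreasing by (4). Hence, by (2),
$$e^{\kappa\gamma t}\Delta(y(t))\le m\,\Delta(y(0)). \tag{8}$$
Put $v_i=e^{-St}x_i$. Since $S$ and $\Gamma$ commute, $\dot v_i=\Gamma\sum_k\alpha_{ik}(t)(v_k-v_i)$. So the real and imaginary parts of the $q$-th coordinates of $v_1,\dots,v_m$ solve (1) with $\gamma=\gamma^q$. Now write
$$x_i-x_j=e^{(S-\kappa\Gamma)t}\,\big[e^{\kappa\Gamma t}(v_i-v_j)\big]. \tag{9}$$
By (8), the bracket has norm at most $m\sqrt{2n}\,\delta(0)$. The matrix $S-\kappa\Gamma$ is triangular with diagonal entries $\lambda_A^q-\kappa\gamma^q$, so it is Hurwitz. This proves the first claim.

Under (7), the condition for $q\le r$ follows from that for $q=1$. For $q>r$ it holds because $\operatorname{Re}\lambda_A^q\le0<\kappa$. $\square$

**Remark 1.** Under the hypotheses of Lemma 2, the agents also approach a common free trajectory. By (8), the $q$-th coordinate of $\dot v_i$ is $O(e^{-\kappa\gamma^qt})$. So the $v_i$ have a common limit $v_\infty$, and $e^{\kappa\Gamma t}(v_i-v_\infty)$ is bounded. As in (9), $x_i(t)-e^{St}v_\infty\to0$ exponentially. For undirected graphs $\sum_iv_i$ is constant, so $v_\infty$ is the average of the $x_i(0)$.

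## 5 Consensus under a Fixed Graph

This case is a standard eigenvalue computation, and it supplies the necessity part of the next section. Let $\bar{\mathcal L}$ be the map induced by $\mathcal L$ on $\mathbb C^m/\mathbb C1_m$. Its eigenvalues are those of $\mathcal L$ with one zero removed. Let $\mu$ be the smallest of their real parts.

**Theorem 1.** *Suppose (A3) holds and the graph is fixed and connected. Then $\mu>0$, and (6) reaches consensus if and only if $\gamma^q\mu>\operatorname{Re}\lambda_A^q$ for $q=1,\dots,r$.*

**Proof:** Group the states by coordinate and reduce each group modulo $1_m$. The resulting system has matrix $S\otimes I-\Gamma\otimes\bar{\mathcal L}$, and consensus means that this matrix is Hurwitz. It is block triangular with diagonal blocks $\lambda_A^qI-\gamma^q\bar{\mathcal L}$. So consensus holds exactly when $\gamma^q\mu>\operatorname{Re}\lambda_A^q$ for all $q$.

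The case $S=0$, $\Gamma=I$ reaches consensus by Lemmas 1 and 2, which gives $\mu>0$. The conditions with $q>r$ are therefore automatic. $\square$

## 6 Consensus under Switching among Undirected Graphs

**Theorem 2.** *Suppose (A1) holds, all the graphs are undirected, and the gains are given by (7). Then (6) reaches consensus exponentially under arbitrary switching if and only if*
$$\gamma^1\lambda_\Omega>\operatorname{Re}\lambda_A^1. \tag{10}$$

**Proof:** ($\Leftarrow$) Apply Lemma 2 with the rate $\lambda_\Omega$ of Lemma 1(i).

($\Rightarrow$) If $r=0$, then (10) holds trivially. Otherwise, hold the network at a graph attaining $\lambda_\Omega$ and apply Theorem 1. $\square$

## 7 Consensus under Switching among Directed Graphs

**Theorem 3.** *Suppose (A1) holds and the gains are given by (7). Let $p$ be as in Lemma 1(ii). Then (6) reaches consensus exponentially under arbitrary switching whenever*
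$$\gamma^1>pm^2\operatorname{Re}\lambda_A^1. \tag{11}$$

**Proof:** Apply Lemma 2 with the rate $1/(pm^2)$ of Lemma 1(ii). $\square$

**Remark 2.** Theorems 2 and 3 contain the original statements, with $\lambda_A^1$ in the original threshold read as its real part. They also contain the extension to non-diagonalizable $A$, for which the original paper uses a separate lemma. The dwell time and strong connectivity assumed there are not needed. That scalar consensus needs no dwell time was already shown by Moreau (2004).

**Remark 3.** The original proof of Theorem 3 expands each transition matrix in eigenvectors and lets the gain grow. A shorter version uses $\|e^{-s\bar{\mathcal L}}\|\le Ce^{-\epsilon s}$ and offsets the factor $C$ at each switch by a large gain and the dwell time. Neither estimate settles eigenvalues of $A$ on the imaginary axis, whose gain in (7) stays equal to $1$. A complete proof needs exponential convergence of (1) at that gain too.

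The shortest earlier route that I know uses both strong connectivity and the dwell time. It shows that $e^{-s\mathcal L}$ is stochastic with positive entries for $s>0$, proves that such matrices contract $\Delta$, and counts the contractions between switches. Lemma 1(ii) replaces these three steps, uses neither hypothesis, and treats all gains at once.

**Remark 4.** The cost of the short argument is the constant. The numbers $c_s$ grow like a tower of exponentials, so (11) establishes that a sufficient gain exists but is not a practical design rule.

## 8 Example

A three-agent cycle shows why the exponent has to be raised. Let $\alpha_{12}=\beta>0$ and $\alpha_{23}=\alpha_{31}=1$, with all other weights zero. At $y=(3,4,0)'$, formula (3) gives
$$D_p(y)=p\left[\beta(3^{p-1}-1)-7\cdot4^{p-1}-3^p-4\right].$$
The positive part comes from agent 1, which moves away from the minimum. The leading negative part comes from the extreme agents 2 and 3, which move towards each other.

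For fixed $\beta$ the negative part dominates once $p$ is large. With $\beta=25$, for instance, $D_2(y)=18$ while $D_6(y)=-11106$. For fixed $p$, however, $D_p(y)>0$ once $\beta$ is large. The exponent in Lemma 1(ii) must therefore depend on the weights. Ofir and Morse (2026) prove a related obstruction in discrete time: for more than two agents, no single submultiplicative consensus seminorm makes every stochastic matrix with positive diagonal and rooted graph a contraction.

## 9 Conclusions

For a finite family of connected graphs, the polynomial $V_p$ is a strict common Lyapunov function for scalar consensus once the even exponent $p$ is large enough. One change of variables then gives both switching theorems of Ong and Canyakmaz. The choice $p=2$ yields the exact threshold for undirected graphs, and a large $p$ yields a sufficient gain for directed graphs.
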